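# Sharp Distribution-Free Guarantees for Mean-Field Throughput Optimization in Batch-Processing Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a closed system in which $m$ servers process the jobs of $n$ clients in batches. Kar et al. derived a batch size $k^*$ from the mean-field limit of its exponential version and found it accurate in experiments. We determine its worst-case accuracy in finite systems, for arbitrary i.i.d. think and service times with finite means. Suppose that batches form instantaneously, the speedup is monotone and $k^*$ is an integer. Then the worst-case ratio between the throughput of $k^*$ and that of the best fixed batch size is exactly $1-B(m,m)$, where $B$ is Erlang's loss formula. The proof rests on a product-form lower bound for closed Markov-routed networks with batch service.

We then treat routed networks, fork-join dataflow networks and multi-type FCFS systems with $d$ stations, in which each resource has room for $w$ batches per station that uses it. The worst-case ratio of true to mean-field throughput lies within $5/\sqrt w$ of the root $x\in(0,1]$ of $w(x-1-\log x)=\log d$. Hence, as $w\to\infty$, the mean-field formula is uniformly accurate if and only if $w/\log d\to\infty$.

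## 1 Introduction

Serving several jobs together spreads a fixed overhead over all of them. In a closed system this gain has a price: clients wait for their results, and large batches leave too few jobs in circulation to occupy the servers. Kar et al. [10] modelled this trade-off for a commercial database. Writing $Z$ for the mean think time of a client and $g(k)$ for the mean service time of a batch of size $k$, their mean-field throughput is

$$
\bar\Theta(k)=\min\Big(\frac{mk}{g(k)},\ \frac{n}{Z+g(k)}\Big). \tag{1}
$$

Equating the two terms gives a batch size $k^*$ without any experimental search.

They prove (1) for exponential times, with $k$ fixed and $n,m\to\infty$. The system they optimize has at most ten servers, and measured service times need not be exponential. The practical question is therefore how much throughput the formula guarantees in a given finite system when only the means are known. We answer it with three results.

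First, the throughput of a closed Markov-routed network with batch service is bounded below by that of an explicit product-form network, whatever the service distributions (Theorem 1).

Second, we find the exact guarantee of the mean-field batch size (Theorem 2). If $g(k)$ and $k/g(k)$ are nondecreasing and $k^*$ is an integer, then $k^*$ achieves at least the fraction $1-B(m,m)$ of the best fixed-size throughput. This fraction is $1/2$ for one server and $1-(1+o(1))\sqrt{2/(\pi m)}$ for many, and it cannot be improved for any $m$. For affine and power-law $g$, the guarantee also holds against all adaptive batching policies.

Third, we determine when the mean-field formula can be trusted in larger systems with several stages, forks and joins, or several job types served FCFS (Theorem 3). Up to an error of $5/\sqrt w$, the worst case depends only on $(\log d)/w$. Here $d$ is the number of stations, and the *width* $w$ measures the available parallelism. When $d\to\infty$ and $\log d=o(w)$, the worst relative loss is $(1+o(1))\sqrt{2\log d/w}$.

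The proofs use no fluid limit and no global attraction. We delay the system deliberately until it becomes solvable, and monotonicity transfers the bound to the undelayed system. Priority scheduling lacks this monotonicity and is not covered.

Sect. 2 discusses earlier work and Sect. 3 defines the models. Sect. 4 proves the product-form bound and the exact guarantee, and Sect. 5 treats many stations. Sect. 6 evaluates the bound for the parameters of [10], and Sect. 7 concludes.

## 2 Related Work

The closest work is [10]. It establishes the mean-field limit for one job type and for two types under preemptive priority, with exponential times and no error bound. It also asks whether the batching network has a product form, and notes that known product forms for batch movements, such as [9], do not apply. We show that a delayed version of the single-type network does have one.

Upper bounds of the form (1) belong to classical bottleneck analysis [6]. For timed marked graphs, Campos et al. [4] give upper and lower bounds from the means alone. Their lower bound adds up contributions from all transitions, so the relative gap does not close as populations and server counts are scaled. Allamigeon et al. [1] characterize the throughput of fluid Petri nets with deterministic holding times. Zeng et al. [19] study when the throughput of growing single-server fork-join networks with heavy tails stays positive. We know of no earlier lower bound for closed batch networks that is both distribution-free and asymptotically exact.

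Several of our tools are borrowed.

- Bounding a network by a product-form modification is a method developed by van Dijk [7]. Restarting a blocked activity is familiar from the generalized Engset model [5]. For $k=1$, bound (5) below is the comparison with that model, and we claim no novelty for this case.
- Our balance calculation follows the method of stages [3, 11], and monotonicity of the kind in Lemma 1 is standard [2, 16].
- In Sect. 5, the offsets come from periodic scheduling [15], and the addition of delays resembles Xie's superposition bounds for event graphs [18].
- The extremal examples use the mostly-zero service laws of [17] and the generalized birthday problem [12].

The constant $1-B(m,m)$ also arises in admission control for loss systems with Poisson demand [14]. The main new ingredients here are the exchange construction of Sect. 4.1, which restores partial balance in spite of batching, and the additive Erlang bound of Sect. 5.1.

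## 3 Queueing Models and Optimization Goal

There are $d$ stations. Station $v$ serves batches of exactly $k_v$ jobs, and the $j$-th batch it starts takes time $S_{v,j}\ge0$. These times are i.i.d. in $j$, with mean $\tau_v\in(0,\infty)$. All service times, routing decisions and job types are independent. Let $N_v(t)$ and $D_v(t)$ count the batches started and finished at $v$. Nothing is in service before time $0$, and every batch starts as early as it can.

We consider three families. Each has visit ratios $r_v$ with $r_1=1$, and a list of *resources*. A resource is a pair $(\omega,b)$ for which

$$
\sum_v\omega_v\big(N_v(t)-D_v(t)\big)\le b\quad\text{at all times}. \tag{2}
$$

**Routed networks.** There are $n$ jobs, and station $v$ has $m_v\le\infty$ servers. The $i$-th job to leave $u$ joins $v$ with probability $P_{uv}$. The matrix $P$ is irreducible and $r=rP$. The resources are the population ($\omega_v=k_v$, $b=n$) and each finite server pool ($\omega$ the indicator of $v$, $b=m_v$).

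**Dataflow networks** [13]. The stations are the vertices of a strongly connected digraph with at least one arc, loops being allowed. Arc $(u,v)$ initially holds $b_{uv}$ tokens. A batch at $v$ takes $k_v$ tokens from every incoming arc when it starts, and adds $k_v$ tokens to every outgoing arc when it ends. Loops model server pools, and reverse arcs model finite buffers. Here $r_v=1$. Each simple cycle is a resource, with $\omega_v=k_v$ on the cycle and zero elsewhere, and with $b$ its initial number of tokens.

**Multi-type systems.** Station 1 consists of $n$ clients. It has $k_1=1$, and its services are think times. The $i$-th submitted job has type $v\in\{2,\dots,d\}$ with probability $r_v>0$. Every $k_v$ jobs of type $v$ form a batch. Batches are served by $m$ shared servers in order of formation, after which their clients think again. The resources are the population ($\omega_v=k_v$, $b=n$) and the servers ($\omega_v=\mathbf 1_{v\ge2}$, $b=m$).

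Put $\nu_v=r_v/k_v$. The throughput, the mean-field throughput and the width are

$$
\Theta=\liminf_{t\to\infty}\frac{k_1N_1(t)}t,\qquad
\bar\Theta=\min_{(\omega,b)}\frac{b}{\sum_v\omega_v\nu_v\tau_v},\qquad
w=\min_{(\omega,b)}\frac b{\sum_v\omega_v}. \tag{3}
$$

All statements about $\Theta$ hold almost surely.

The *basic system* is the two-station routed cycle with $(k_1,m_1,\tau_1)=(1,\infty,Z)$ and $(k_2,m_2,\tau_2)=(k,m,g(k))$. It is the model of [10, Sect. 4] with general distributions, and (3) reduces to (1). We write $\Theta(k)$ for its throughput, which we wish to maximize over $k$. The batch formation delay of [10, Sect. 3] can be represented by a third station with infinitely many servers.

A *schedule* is a sequence of starts at nondecreasing times, each permitted by the earlier starts and by those of them that have finished. A schedule may delay starts. In particular it may *withhold* finished jobs, that is, ignore them until it chooses to release them. For a routed network put $K=1+\sum_v(k_v-1)$. However $K$ jobs are placed, some station has a full batch.

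**Lemma 1.**

(i) *We have $\limsup_t k_1N_1(t)/t\le\bar\Theta$. If infinitely many batches start, then $N_v/(k_1N_1)\to\nu_v$.*

(ii) *The system starts every batch no later than any schedule does. Enlarging the gaps between consecutive starts of a schedule gives another schedule.*

(iii) *Let $c_v\ge0$ be integers, and consider a routed network with $n\ge\sum_vc_vk_v+K$. An almost surely finite schedule leaves nothing in service and at least $c_vk_v$ jobs at each $v$. It inspects only the random variables that it uses.*

The proof is in Appendix A.1. We also use the notation

$$
B(c,\rho)=\frac{\rho^c/c!}{\sum_{i\le c}\rho^i/i!},\qquad
\beta(c,\rho)=\frac{\rho^c/c!}{\sum_{i<c}\rho^i/i!}.
$$

## 4 Product-Form Model

### 4.1 A Lower Bound for Routed Networks

A finished batch may trigger many services at once, which is the obstacle to partial balance. We build a schedule in which the end of each activity triggers exactly one new activity.

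**Theorem 1.** *In a routed network, let $L\ge1$ and $c_v\ge0$ be integers with $c_v+L\le m_v$ for all $v$ and $\sum_vc_vk_v+LK\le n$. Then*

$$
\Theta\ge\frac{H_{L-1}}{H_L},\qquad
H_L=\sum_{l_1+\dots+l_d=L}\ \prod_v\frac{(\nu_v\tau_v)^{l_v}}{(c_v+l_v)!}.
$$

The bound is the throughput of a Gordon–Newell network with $L$ customers and visit ratios $\nu_v$. In that network, station $v$ works at rate $(c_v+l)/\tau_v$ when it holds $l\ge1$ customers.

*Proof.* Assume first that a service at $v$ consists of $i\ge1$ exponential phases of rate $\gamma$ with probability $f_v(i)$, where $f_v$ has finite support.

*Kits.* A kit is an account of $K$ jobs. Its state $s\in\mathbb Z_+^d$ lists how many of them are at each station. The kit is *at* the first station $v(s)$ for which $s_v\ge k_v$. A *move* takes $k_{v(s)}$ jobs from that station and routes them by $P$. Moves define a finite Markov chain with transition matrix $Q$.

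Let $q$ be an invariant measure of a recurrent class of $Q$. The mean change of $s$ under $q$ is zero, so the vector with entries $k_v\,q\{s:v(s)=v\}$ is invariant for $P$. We can therefore normalize $q$ so that

$$
q\{s:v(s)=v\}=\nu_v\quad\text{for all }v. \tag{4}
$$

By Lemma 1(iii), we may set aside $c_vk_v$ jobs at each $v$. We form $L$ kits from the other jobs and ignore any that are left. Serving one batch at a time, we move each kit $\kappa$ into a recurrent class, whose normalized measure we call $q_\kappa$.

*The schedule.* Let $l_v$ be the number of kits at $v$. Station $v$ always runs $c_v+l_v$ *periods*, each occupying one server and $k_v$ jobs. A *real* period is the service of a batch. A *dummy* period withholds a finished batch for an independent time with the same distribution. When any period ends at $v$, we act as follows.

- If $l_v=0$, its batch begins a dummy period.
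- If $l_v\ge1$, its jobs are released and routed. We record this as a move of one of the $l_v$ kits at $v$, chosen uniformly. If the new state of that kit is $s'$, a real period begins at $v(s')$.

Thus a kit may exchange its own batch for any finished batch at its station. The accounts show that the jobs needed for the new period are waiting. A server is free because $c_v+l_v\le m_v$ at every station. Hence this is a schedule.

*Its stationary law.* Let $z_{v,i}$ count the periods at $v$ with $i$ phases left. Together with the kit states, these counts form a finite Markov chain. Put $a_{v,i}=\gamma^{-1}\sum_{i'\ge i}f_v(i')$, so that

$$
\gamma a_{v,1}=1,\qquad \gamma a_{v,i}=\gamma a_{v,i+1}+f_v(i),\qquad \sum_ia_{v,i}=\tau_v.
$$

We claim that the following measure is invariant:

$$
\pi=\prod_\kappa q_\kappa(s_\kappa)\prod_v\Big(l_v!\prod_i\frac{a_{v,i}^{z_{v,i}}}{z_{v,i}!}\Big).
$$

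Counting self-transitions, the flow out of a state is $\pi\gamma\sum_{v,i}z_{v,i}$. Each transition into the state gives one period a new label $(v,i)$. Fix a label with $z_{v,i}\ge1$ and put $\pi'=\pi z_{v,i}/a_{v,i}$. The label can arise in three ways.

**Case 1:** a period passes from $i+1$ remaining phases to $i$. The flow is $\pi'\gamma a_{v,i+1}$.

**Case 2:** $l_v=0$ and a dummy period begins. The flow is $\pi'\gamma a_{v,1}f_v(i)=\pi'f_v(i)$.

**Case 3:** $l_v\ge1$ and a kit $\kappa$ arrives at $v$. Deleting this kit and the new period leaves a configuration of weight $\pi'/(l_vq_\kappa(s_\kappa))$. A predecessor is obtained by inserting the kit in a state $s$, together with a last-phase period at $u=v(s)$.

Suppose that the predecessor has $l$ kits and $z$ last-phase periods at $u$. The insertion multiplies the weight by $q_\kappa(s)\,l\,a_{u,1}/z$, and the transition has rate $\gamma z\,l^{-1}Q(s,s_\kappa)f_v(i)$. The product of these two factors is $q_\kappa(s)Q(s,s_\kappa)f_v(i)$. Summing over $s$ and over the $l_v$ kits at $v$ gives the flow $\pi'f_v(i)$.

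Exactly one of Cases 2 and 3 applies. The inflow with label $(v,i)$ is therefore $\pi'\gamma a_{v,i}=\pi\gamma z_{v,i}$, and the claim follows.

*Its throughput.* Sum $\pi$ over phases and kit states, using (4). The vector $(l_v)$ then has probability proportional to the summand of $H_L$. Given $(l_v)$, periods end at $v$ at mean rate $(c_v+l_v)/\tau_v$. Station 1 therefore releases jobs at the stationary rate

$$
\frac{k_1}{\tau_1}\,\mathbb E\big[(c_1+l_1)\mathbf 1_{l_1\ge1}\big]=k_1\nu_1\frac{H_{L-1}}{H_L}=\frac{H_{L-1}}{H_L}.
$$

The chain may be reducible, but some recurrent class has at least this rate. We can start in that class as follows. First move each kit separately to the required state. Then serve the required batches and withhold them. Finally, begin dummy periods with the required phases. The ergodic theorem and Lemma 1(ii) give the bound.

*General distributions.* Given a service time $S$, let $S'$ be a sum of $1+\lfloor\gamma\min(S,T)\rfloor$ exponential phases of rate $\gamma$. Choosing first $T$ and then $\gamma$ large gives $\mathbb E|S-S'|\le\delta$ at every station.

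Run the network with the times $S'$, and insert a pause $(S-S')^+$ after each start. The result is a schedule for the times $S$. Lemma 1 and the strong law give $1/\Theta\le1/\Theta'+\delta\sum_v\nu_v$, where $\Theta'$ is the throughput for the times $S'$. The bound is continuous in the means, so we may let $\delta\to0$. ∎

### 4.2 The Exact Guarantee of the Mean-Field Batch Size

In the basic system $K=k$. For $mk\le n$, take $L=m$ and $(c_1,c_2)=(n-mk,0)$. Since $H_{L-1}/H_L=\mathbb E[l_2]/(\nu_2\tau_2)$, Theorem 1 becomes the Engset-type bound

$$
\Theta(k)\ge\frac k{g(k)}\sum_{j=0}^mjp_j,\qquad
p_j\propto\binom{n-mk+m}{j}\Big(\frac{g(k)}{kZ}\Big)^j,\quad 0\le j\le m. \tag{5}
$$

As in [10], let $g(k)$ and $k/g(k)$ be nondecreasing on $[1,\infty)$. Suppose that a real $k^*\ge1$ equates the two terms of (1), and call their common value $\Theta^*$.

An *adaptive policy* may start a batch of any available size on a free server at any time. Its batches of size $k$ take the successive terms of an i.i.d. sequence with mean $g(k)$.

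**Theorem 2.** *Under these assumptions the following hold.*

(i) *For all think and service distributions, $\Theta(k)\le\Theta^*$ for every $k$, and*

$$
\Theta(\lfloor k^*\rfloor)\ge\big(1-B(m,m)\big)\frac{\lfloor k^*\rfloor}{k^*}\,\Theta^*.
$$

(ii) *No adaptive policy has throughput above $\Theta^*$ if $g$ has one of the following forms, with $g_0,g_1>0$: $g_0+g_1k$; $g_0k^\alpha$ with $0<\alpha<1$; or $g_0+g_1\log k$ with $g_0\ge2g_1$.*

(iii) *For all integers $m,k\ge1$ and every $\eta>0$, there is a basic system with affine $g$, exponential think times and $k^*=k$, in which some fixed size $k'$ satisfies*

$$
\Theta(k^*)\le\big(1-B(m,m)+\eta\big)\,\Theta(k').
$$

*Proof.* We use one comparison repeatedly. The Poisson$(\rho)$ law conditioned on $\{0,\dots,m\}$ has mean $\rho(1-B(m,\rho))$. By likelihood-ratio ordering, a law on this set with $(j+1)p_{j+1}\ge\rho p_j$ for all $j<m$ has at least that mean. With the inequalities reversed, it has at most that mean.

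For part (i), the first term of (1) is nondecreasing in $k$ and the second is nonincreasing. Hence $\Theta(k)\le\bar\Theta(k)\le\Theta^*$. For $k=\lfloor k^*\rfloor$ we have

$$
n=mk^*+\frac{mZk^*}{g(k^*)}\ge mk+\frac{mZk}{g(k)}.
$$

The law in (5) therefore satisfies

$$
(j+1)\frac{p_{j+1}}{p_j}\ge\frac{(n-mk)g(k)}{kZ}\ge m. \tag{6}
$$

Its mean is at least $m(1-B(m,m))$. Since $g(k)\le g(k^*)$, part (i) follows.

For part (ii), consider $G(k)=g(k)(1/k+h)$ with a constant $h>0$. Its derivative has the sign of $h-\chi(k)$, where $\chi=(g-kg')/(k^2g')$. For the three forms of $g$, the function $\chi$ equals

$$
\frac{g_0}{g_1k^2},\qquad\frac{1-\alpha}{\alpha k},\qquad\frac{g(k)-g_1}{g_1k}.
$$

Each is positive and nonincreasing on $[1,\infty)$. With $h=\chi(k^*)$, the point $k^*$ thus minimizes $G$.

Give weight $1+hk$ to a batch of size $k$ in service, and weight $h$ to a thinking client. Under any policy the total weight is at most $m+hn$. By the strong law, applied to each of the finitely many sizes, the long-run weighted time per job is at least

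$$
G(k^*)+hZ=\frac{m+hn}{\Theta^*}.
$$

The argument of Lemma 1(i) now bounds the throughput by $\Theta^*$.

For part (iii), let $n>mk$ and $\delta\in(0,1)$. Take $g(x)=1-\delta+\delta x/k$ and $Z=(n-mk)/(mk)$. Then $k^*=k$ and $\Theta^*=mk$. A batch of size $k$ takes zero time with probability $1-\varepsilon$, and otherwise an exponential time of mean $1/\varepsilon$.

With batch size $k$, the number of thinking clients is a finite Markov chain with one recurrent class. Let $J$ be the number of busy servers and $(p_j)$ its stationary law. Long batches finish at rate $\varepsilon\,\mathbb E J$ and form a fraction $\varepsilon$ of all batches, so $\Theta(k)=k\,\mathbb EJ$.

Fix $j<m$. Transitions of $J$ from $j+1$ to $j$ occur at rate at least $\varepsilon(1-\varepsilon)^n(j+1)p_{j+1}$, because it suffices that a long batch ends and all waiting batches take zero time.

For the opposite direction, note that a sojourn of $J$ at level $j$ with $A$ submissions produces at most $A/k+1$ batches. Sojourns begin at total rate at most $2m\varepsilon$. Transitions from $j$ to $j+1$ therefore occur at rate at most $\varepsilon\big(np_j/(kZ)+2m\varepsilon\big)$.

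The two rates are equal. Every limit point of $(p_j)$ as $\varepsilon\to0$ thus satisfies $(j+1)p_{j+1}\le\rho p_j$, with $\rho=n/(kZ)=mn/(n-mk)$. The comparison gives

$$
\limsup_{n\to\infty}\ \limsup_{\varepsilon\to0}\ \Theta(k)\le mk\big(1-B(m,m)\big).
$$

For a size $k'<n/m$ with any service law, (5) and the first inequality of (6) give

$$
\Theta(k')\ge\frac{n-mk'}Z\big(1-B(m,\rho')\big),\qquad
\rho'=\frac{(n-mk')g(k')}{k'Z}.
$$

As $n\to\infty$, the first factor tends to $mk$, and $\rho'$ tends to a limit of at most $m(k/k'+\delta)$. Choose $k'$ large and $\delta$ small, then $n$ large, and finally $\varepsilon$ small. ∎

## 5 The Many-Station Case

We now treat all three families of Sect. 3. Put $I(x)=x-1-\log x$. For $y\ge0$, let $\psi(y)$ be the root of $I(x)=y$ in $(0,1]$.

### 5.1 An Additive Erlang Bound

We begin with one station, fed by a source that pauses whenever $c$ batches are in service.

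**Lemma 2.** *Let $Y_j$ be i.i.d. Erlang variables with mean $y$. Independently, let $S_j\ge0$ be i.i.d. with mean $\tau\in(0,\infty)$. Fix an integer $c\ge1$ and put $t_0=0$. Let $t_j$ be the least $t\ge t_{j-1}+Y_j$ such that $t_i+S_i\le t$ for at least $j-c$ indices $1\le i<j$. Then*

$$
\limsup_{j\to\infty}\frac{t_j}j\le y\big(1+\beta(c,\tau/y)\big).
$$

*Proof.* By induction, $(t_j)$ is the smallest sequence that meets these constraints. Replacing $S'_i$ by $S_i$ therefore increases $t_j$ by at most $\sum_{i<j}(S_i-S_i')^+$. As in Theorem 1, we may assume that $S_j$ is a finite mixture of Erlang laws.

Let $c$ customers alternate between two stations. The first is a processor-sharing station with requirement distributed as $Y_1$, and all customers start there. The second is an infinite-server station with the times $S_j$. By the BCMP theorem [3], the stationary probability of $i$ customers at the second station is proportional to $(\tau/y)^i/i!$, for $0\le i\le c$. The first station is thus busy a fraction $1/(1+\beta)$ of the time, where $\beta=\beta(c,\tau/y)$. Its $j$-th departure time $\sigma'_j$ satisfies $\sigma'_j/j\to y(1+\beta)$.

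Suppose that $Y_1$ has $k$ phases. While the first station is busy, it completes phases as a Poisson process of rate $k/y$. Let $\sigma_j$ be the time of its $jk$-th phase completion. We may take $Y_j$ to be its busy time between $\sigma_{j-1}$ and $\sigma_j$. Then

$$
\sigma_{j-1}+Y_j\le\sigma_j\le\sigma'_j.
$$

The first $jk$ phases belong to at least $j$ visits. So at least $j-c$ of the first $j-1$ departures have returned by time $\sigma_j$. For each of them, $\sigma_i+S_i\le\sigma_i'+S_i\le\sigma_j$. Hence $(\sigma_j)$ meets the constraints, and $t_j\le\sigma_j\le\sigma_j'$. ∎

A pause made for one station never harms another, so the pauses can be added.

**Proposition 3.** *Consider a network from any of the three families. Let $\theta>0$, and let $c_v\ge1$ and $\ell\ge1$ be integers with $\sum_v\omega_v(c_v+\ell+1)\le b$ for every resource. Then*

$$
\Theta\ge\frac{\theta}{1+1/\ell+\sum_v\beta(c_v,\theta\nu_v\tau_v)}.
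$$

*Proof.* For each family we construct a sequence of *ticks* at which batches start. It is independent of the service times of these batches and has three properties.

(a) The gap between starts $j-1$ and $j$ at $v$ is at least $Y_{v,j}$, where the $Y_{v,j}$ are i.i.d. in $j$ and Erlang with mean $1/(\theta\nu_v)$.

(b) Station $v$ starts batches at long-run rate $U\theta\nu_v$, for a constant $U\ge\ell/(\ell+1)$.

(c) Any retiming of the ticks that keeps their order is a schedule, provided that, for all $v$ and $j$, at least $j-c_v$ earlier batches of $v$ have finished when its $j$-th batch starts.

Given these properties, apply Lemma 2 to each station and put $W_{v,j}=t_{v,j}-t_{v,j-1}-Y_{v,j}\ge0$. For all $v$ and $j$, insert a pause $W_{v,j}$ before the tick that starts batch $j$ at $v$. Every gap at $v$ is now at least $t_{v,j}-t_{v,j-1}$, so the proviso in (c) holds.

Per job at station 1, the original ticks take time $1/(U\theta)$ in the long run. The pauses of station $v$ add at most $\nu_v\cdot\beta(c_v,\theta\nu_v\tau_v)/(\theta\nu_v)$. Lemma 1(ii) then gives the result. It remains to construct the ticks.

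**Case 1: dataflow networks.** Give arc $(u,v)$ the length $b_{uv}-(c_u+1)k_u$. No cycle has negative length. Shortest paths therefore provide integers $o_v\ge0$ with

$$
o_u-o_v\le b_{uv}-(c_u+1)k_u\quad\text{on every arc }(u,v).
$$

Let the ticks be a Poisson process of rate $\theta$, and start batch $j$ of $v$ at tick $i=o_v+jk_v$. Properties (a) and (b) hold with $U=1$. Under the proviso in (c), at that tick

$$
b_{uv}+k_uD_u\ge b_{uv}+k_u\Big(\Big\lfloor\frac{i-o_u}{k_u}\Big\rfloor-c_u\Big)\ge i-o_v=jk_v.
$$

So the required tokens are present.

**Case 2: multi-type systems.** Use the same Poisson ticks. At tick $i$, start the $i$-th think time. If $i>c_1$ and submitted job number $i-c_1$ completes a batch, start that batch too. Poisson thinning gives (a) and (b) with $U=1$.

Assume the proviso in (c), and let the counts $N_v$ include the starts at tick $i$. Then $D_v\ge N_v-c_v$ for all $v$. In particular $D_1\ge i-c_1$, so the batch has been formed. Batches start in order of formation, and at most $\sum_{v\ge2}c_v\le m$ are in service. A client is available for the think time because

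$$
\sum_{v\ge2}k_vD_v\ge i-c_1-\sum_{v\ge2}(c_v+1)k_v\ge i-n.
$$

**Case 3: routed networks.** We have $\ell\sum_vk_v\ge\max(K,\ell d)$. By Lemma 1(iii), we can gather $(c_v+1)k_v$ jobs at each $v$. Serve these jobs and withhold them, and number the batches afresh from this point.

Take $\ell d$ of the other jobs as the customers of an auxiliary closed network. It has routing matrix $P$ and one exponential server of rate $\theta r_v$ at each $v$. Its service completions are the ticks. At a tick at $v$, the job just handled joins the batch being collected there, which starts if it is full. One finished job of $v$ is then released and routed, and it replaces the handled job in the auxiliary network.

The gap between starts at $v$ contains $k_v$ auxiliary services, which gives (a). The auxiliary network is balanced, so its stationary law is uniform [8]. Each of its servers has utilization $U=\ell d/(\ell d+d-1)\ge\ell/(\ell+1)$, which gives (b).

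Under the proviso in (c), at most $c_v\le m_v$ batches are in service at $v$. By the $i$-th tick at $v$, the initial stock and the newly finished batches have supplied at least

$$
(c_v+1)k_v+k_v\big(\lfloor i/k_v\rfloor-c_v\big)>i
$$

finished jobs. Every release is therefore possible. ∎

### 5.2 The Worst-Case Throughput

**Theorem 3.**

(i) *Every routed network, dataflow network or multi-type FCFS system with $d$ stations and width at least $w>0$ satisfies*

$$
\psi\Big(\frac{\log d}w\Big)-\frac5{\sqrt w}\ \le\ \frac\Theta{\bar\Theta}\ \le\ 1.
$$

(ii) *For all integers $d,w\ge1$, there is a closed tandem with $d$ stations and width $w$ for which*

$$
\frac\Theta{\bar\Theta}\le\psi\Big(\frac{\log d}w\Big)+\frac4{\sqrt w}.
$$

*Proof.* Write $x_0=\psi((\log d)/w)$.

For part (i), the upper bound is Lemma 1(i). The lower bound is trivial unless $x_0>5/\sqrt w$, so assume this. In particular $w>25$. Set

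$$
\ell=\lfloor\sqrt w\rfloor,\qquad w'=w-\ell-2\ge0.72\,w,\qquad
\delta=\frac2{\sqrt{w'}},\qquad x=x_0-\delta>0.
$$

On $(0,1]$ we have $I''\ge1$ and $-I'\ge I$. Hence $I(x)\ge(1+\delta)I(x_0)+\delta^2/2$. Also $\delta w'=2\sqrt{w'}\ge\sqrt w+2$, so $w'(1+\delta)\ge w$. Together these give

$$
w'I(x)\ge\log d+2. \tag{7}
$$

Now put

$$
\phi=\frac{1-x}{\log(1/x)}\in(0,1),\qquad
\rho_v=\frac{w'}w\bar\Theta\nu_v\tau_v,\qquad
c_v=\lceil\phi\rho_v+(1-\phi)w'\rceil,\qquad
\theta=x\frac{w'}w\bar\Theta.
$$

By (3), every resource satisfies

$$
\sum_v\omega_v(c_v+\ell+1)\le\phi\frac{w'}wb+\big((1-\phi)w'+\ell+2\big)\frac bw=b,
$$

so Proposition 3 applies. The Poisson estimate of Appendix A.2, together with (7), gives

$$
\sum_v\beta(c_v,x\rho_v)\le\frac1{(e^2-1)\sqrt{w'}}.
$$

Consequently,

$$
\frac\Theta{\bar\Theta}
\ge x_0-\delta-\frac{\ell+2}w-\frac1{\ell+1}-\frac1{(e^2-1)\sqrt{w'}}
\ge x_0-\frac{2.36+1.4+1+0.19}{\sqrt w},
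$$

which proves part (i).

For part (ii), take a cycle of $d$ stations with $k_v=1$, $m_v=w$ and $n=wd$. Each service takes time $1/\varepsilon$ with probability $\varepsilon$, and zero time otherwise. The width and $\bar\Theta$ both equal $w$.

All starts occur at multiples of $1/\varepsilon$. At such an instant, let $\Gamma_v^\varepsilon$ be the position of the $w$-th long service among the unused service times of $v$. Given the past, these are independent negative binomial variables. Station $v$ starts at most $\Gamma_v^\varepsilon$ services at that instant, since its servers are then all occupied. The numbers of starts at two stations during the instant differ by at most $n$. Station 1 therefore starts at most $n+\min_v\Gamma_v^\varepsilon$ services. The martingale strong law gives

$$
\Theta\le\varepsilon\big(n+\mathbb E\min_v\Gamma_v^\varepsilon\big).
$$

As $\varepsilon\to0$, the variables $\varepsilon\Gamma_v^\varepsilon/w$ have bounded second moments. They converge in law to independent gamma variables $X_v$ of shape $w$ and mean one. It thus suffices to show that $\mathbb E\min_vX_v<x_0+4/\sqrt w$.

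Since $w!\le e\,w^{w+1/2}e^{-w}$, the density of $X_v$ at $x\in[x_0,1]$ is

$$
\frac{w^{w+1}e^{-w}}{w!}\cdot\frac{e^{-wI(x)}}x\ge\frac{\sqrt w}{e\,d}.
$$

Hence $\mathbb P(\min_vX_v>x_0+y)\le e^{-y\sqrt w/e}$ for $0\le y\le1-x_0$. Also $\mathbb E(X_1-1)^+\le1/(2\sqrt w)$, because $X_1$ has variance $1/w$. Integrating the tail gives

$$
\mathbb E\min_vX_v\le x_0+\frac{e+1/2}{\sqrt w}<x_0+\frac4{\sqrt w}.\qquad∎
$$

As $y\to0$ we have $1-\psi(y)\sim\sqrt{2y}$, which gives the asymptotic loss stated in the introduction. For fixed $d$, the relative error of the mean-field formula is $O(w^{-1/2})$, uniformly in the distributions, batch sizes and routing.

For two job types, $\bar\Theta$ is the limit that [10] derives under preemptive priority with exponential times. Theorem 3 shows that FCFS has the same limit for all distributions with those means.

The theorem also justifies optimizing the formula. Suppose that the batch sizes maximizing $\bar\Theta$ give width at least $w$. Their true throughput is then at least the fraction $\psi((\log d)/w)-5/\sqrt w$ of that of any other fixed batch sizes.

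## 6 Evaluation

The constant $1-B(m,m)$ is about $0.69$, $0.76$ and $0.82$ for $m=4$, $8$ and $16$. It is a worst case over all speedups and populations. For a specific system, (5) can certify much more, especially for a batch size somewhat below $k^*$.

The table evaluates (5) for the simulation parameters of [10], namely $Z=0.2$ ms and $g(k)=0.36+0.052k$ ms, with instantaneous batch formation. Throughputs are in jobs per millisecond.

| $n$ | $m$ | $k^*$ | $\Theta^*$ | chosen $k$ | bound (5) | certified fraction |
|---|---|---|---|---|---|---|
| 300 | 4 | 71.5 | 70.1 | 50 | 65.1 | 92% |
| 1000 | 4 | 246.3 | 74.8 | 120 | 72.2 | 96% |
| 1000 | 8 | 121.4 | 145.5 | 80 | 140.1 | 96% |
| 1000 | 16 | 59.1 | 275.4 | 48 | 264.1 | 95% |

By Theorem 2(ii), the last column holds against every adaptive policy, for all think and service distributions with these means.

## 7 Conclusion

Mean-field throughput optimization carries a guarantee in finite systems that needs only the means of the i.i.d. times. In the basic system with monotone speedup and integer $k^*$, the guarantee is exactly $1-B(m,m)$. In routed, dataflow and multi-type FCFS networks taken together, the worst-case fraction of the mean-field throughput is $\psi((\log d)/w)$, up to an error of $5/\sqrt w$.

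The extremal examples use highly variable service times, so better constants may hold under moment restrictions. Priority scheduling, and job types that share several stages, lie outside our comparison argument.

## A Appendix

### A.1 Proof of Lemma 1

For part (i), we may assume that infinitely many batches start. All queues are bounded, so the inflow and outflow of each queue differ by a bounded amount. In a routed network, the strong law for the routing decisions makes every limit point of the normalized vector $(k_vN_v)$ invariant for $P$. In a multi-type system we use the strong law for the types. In a dataflow network the differences $k_uN_u-k_vN_v$ are bounded. In each case $N_v/(k_1N_1)\to\nu_v$ along the sequence of starts.

Just after a start at time $t$, integrating (2) and adding the unfinished work gives

$$
\sum_v\omega_v\sum_{j\le N_v}S_{v,j}\le bt+b\max_{v,\ j\le N_v}S_{v,j}.
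$$

The means are finite, so the maximum is $o(N_1)$. The left side is $(1+o(1))\,k_1N_1\sum_v\omega_v\nu_v\tau_v$. This proves the bound. It also shows that only finitely many batches start in finite time.

For part (ii), fix all service times, routing decisions and types. The condition that permits batch $j$ to start at $v$ is nondecreasing in the counts $(N_u,D_u)_u$. Besides $N_v\ge j-1$, it reads as follows.

- *Routed networks:* $D_v\ge j-m_v$, and at least $jk_v$ jobs were initially at $v$ or were sent there among the first $k_uD_u$ departures of the stations $u$.
- *Dataflow networks:* $b_{uv}+k_uD_u\ge jk_v$ on every arc into $v$.
- *Multi-type systems, $v=1$:* $n+\sum_{u\ge2}k_uD_u\ge j$.
- *Multi-type systems, batch number $i$ in order of formation:* the batch is formed by the first $D_1$ jobs, all earlier batches have started, and $\sum_{u\ge2}D_u\ge i-m$.

We use induction along the starts of a schedule. If all earlier starts occur no later in the system, then so do their completions. The next start is therefore permitted in the system by its scheduled time. Enlarging the gaps of a schedule can only enlarge the set of batches that have finished at each start, which gives the second claim.

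For part (iii), serve one batch at a time, always at a station holding at least $(c_v+1)k_v$ jobs. Such a station exists by the assumption on $n$. If we continue forever, some station is served infinitely often. Almost surely each of its successors then receives infinitely many jobs, and is itself served infinitely often because the population is finite. By irreducibility, every station is eventually served. Once served, station $v$ always keeps at least $c_vk_v$ jobs. We stop when every station has been served. ∎

### A.2 A Poisson Estimate

**Lemma 4.** *Let $\rho,w'>0$ and $0<x\le1-2/\sqrt{w'}$, and suppose that $w'I(x)\ge\log d+2$. Put $\phi=(1-x)/\log(1/x)$ and $c=\lceil\phi\rho+(1-\phi)w'\rceil$. Then*

$$
\beta(c,x\rho)\le\frac1{(e^2-1)\,d\sqrt{w'}}.
$$

*Proof.* Let $p_\rho(i)=e^{-\rho}\rho^i/i!$. We have $\phi\log(1/x)=1-x$ and $(1-\phi)\log(1/x)=I(x)$. For every $i\ge c$ it follows that

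$$
\frac{p_{x\rho}(i)}{p_\rho(i)}=x^ie^{(1-x)\rho}\le e^{-w'I(x)}\le\frac{e^{-2}}d.
$$

Thus $\sum_{i<c}p_{x\rho}(i)\ge1-e^{-2}$, and so $\beta(c,x\rho)\le p_\rho(c)/((e^2-1)d)$. It remains to show that $p_\rho(c)\le1/\sqrt{w'}$.

Stirling's inequality gives $p_\rho(c)\le(2\pi c)^{-1/2}e^{-cI(\rho/c)}$. This suffices when $c\ge w'/4$.

If $c<w'/4$, then also $\rho<w'/4$. The logarithmic mean of $1$ and $x$ is at most their arithmetic mean, so $1-\phi\ge(1-x)/2\ge1/\sqrt{w'}$. Hence

$$
\Delta:=c-\rho\ge(1-\phi)(w'-\rho)\ge\tfrac34\sqrt{w'}.
$$

Since $I(t)\ge(1-t)^2/2$ for $t\le1$, we conclude that

$$
p_\rho(c)\le\frac{e^{-\Delta^2/(2c)}}{\sqrt{2\pi c}}\le\frac1{\Delta\sqrt{2\pi e}}\le\frac1{\sqrt{w'}}.\qquad∎
$$
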